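# A ONE-PRODUCT PROOF OF THE COVERAGE BOUND FOR TRANSFERABLE CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal inference turns the output of an LLM judge into an interval for the human score. Under distribution shift, Robust Weighted Conformal Inference (RoWCI) reweights source calibration data through an extracted state, and its main theorem bounds the resulting loss of target coverage. The original proof uses symmetrization and the inequalities of Doob and McDiarmid. The shortest alternative we know applies Hoeffding's inequality at a population quantile. We give a proof that needs neither a population quantile nor a quoted concentration inequality. It uses one product over the calibration sample, which is monotone in the cutoff. The product is always at least $\delta$ at the calibrated cutoff, while its mean is at most $\delta^2$ at any cutoff that is too small. The calibrated cutoff is therefore too small with probability at most $\delta$. This recovers the full theorem, with smaller constants, from the AM–GM inequality and monotone convergence.

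## 1 INTRODUCTION

An LLM judge can be calibrated against human scores by conformal inference (Sheng et al., 2025), but the calibration may fail when the evaluated models or topics change. RoWCI (Anonymous, 2027) addresses this by mapping each text to a judgment state and weighting source examples by an estimated density ratio of that state. The main result of that paper, its Theorem 3, holds with high probability over fitting and calibration. It says that target coverage falls below the nominal level by at most a representation gap plus a statistical term.

The difficulty in proving this is that the cutoff depends on the calibration sample. The original proof controls the weighted empirical distribution function at all cutoffs at once. Pournaderi (2026a) showed that bounds of this type need less: undercoverage forces the cutoff below a fixed population quantile, where Hoeffding's inequality applies.

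Our contribution is to replace both the quantile reduction and the concentration inequality by two estimates on a single product. The lower estimate is deterministic, so it holds at the random cutoff itself. The upper estimate is the product rule for independent random variables. Estimated weights and the representation gap then cost one inequality each. Appendix A contains the complete proof, which uses no result of the source paper.

## 2 RELATED WORK

Vovk (2012) established calibration-conditional coverage for exchangeable data; see also Duchi (2025). For weighted conformal inference (Tibshirani et al., 2019), Pournaderi & Xiang (2026) obtain such bounds through uniform convergence. The closest work to ours is Pournaderi (2026a), which avoids uniform convergence and also treats estimated ratios. We take from it the device of clearing the random denominator of the weighted quantile. Discarding the test point's weight appears both there and in Anonymous (2027). Charging estimated weights by their $L_1$ error follows Lei & Candès (2021). The total-variation treatment of the representation gap is that of Anonymous (2027) and Pournaderi (2026b).

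Products of the form $\prod_i(1+r\xi_i)$ are the capital processes of testing by betting (Waudby-Smith & Ramdas, 2024). Bates et al. (2021) use them to construct risk-controlling sets, and observe that monotonicity makes pointwise bounds sufficient. Almeida et al. (2025) use them with importance-weighted losses. In those methods the product selects the cutoff, whereas here it only analyzes the usual weighted quantile. At a fixed cutoff, the tail bound implicit in our argument is a special case of Theorem 1 of Hoeffding (1963), and our AM–GM step is a form of his convexity step. We claim the resulting proof, and no new probability inequality.

## 3 PROBLEM SETUP

Let $\mathbf P_0$ and $\mathbf P_1$ be the source and target laws of a text $X$ and its human score $Y\in[0,1]$. The *fit* consists of three measurable functions: an extractor $\hat z$, a state scorer $s_Z$ with values in $[0,1]$, and a domain classifier $\hat\eta$. Put
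$$Z:=\hat z(X),\qquad E:=|s_Z(Z)-Y|\in[0,1].$$
These are $\hat Z$ and $E^{\hat Z}$ in the source paper. We write $\mathbb E_0,\mathbb E_1$ for expectation over a fresh source or target observation, with everything else held fixed.

Assume $\mathbf P_1^Z\ll\mathbf P_0^Z$, with density $w$. Let $m_0,m_1\ge1$ be the source and target sample sizes used to train the classifier, and let $\rho:=m_0/m_1$. By Bayes' rule, the true target-membership probability in the corresponding mixture is $\eta=w/(\rho+w)$. The true and estimated weights are thus
$$w=\rho\,\frac{\eta}{1-\eta},\qquad \hat w:=\rho\,\frac{\hat\eta}{1-\hat\eta}.\tag{1}$$

Fix $\alpha\in(0,1)$. Given $N=n_{\rm cal}\ge1$ calibration examples, the RoWCI cutoff at state $z$ is
$$\hat t_\alpha(z):=\inf\Big\{t\in[0,1]:\ \sum_{i=1}^N\hat w(Z_i)\mathbf 1\{E_i\le t\}\ge(1-\alpha)\Big(\sum_{i=1}^N\hat w(Z_i)+\hat w(z)\Big)\Big\},\tag{2}$$
where $\inf\emptyset=\infty$. The interval $\widehat{\mathcal I}_\alpha(X)$ consists of the points of $[0,1]$ within distance $\hat t_\alpha(Z)$ of $s_Z(Z)$. It contains $Y$ exactly when $E\le\hat t_\alpha(Z)$.

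The remaining hypotheses, for $\tau,\delta\in(0,\tfrac12)$, are those of the source theorem.

- **(A1)** The calibration examples are i.i.d. from $\mathbf P_0$ and independent of the fit.
- **(A2)** For almost every fit, $\eta(Z),\hat\eta(Z)\in[\tau,1-\tau]$ almost surely under $\mathbf P_0$.
- **(A3)** With probability at least $1-\delta$ over the fit, $\mathbb E_0|\hat\eta(Z)-\eta(Z)|\le\Gamma$, where $\Gamma=\Gamma_{\rm dre}(n_{\rm dre},\delta)$.

The source theorem also assumes $\mathbf P_0(Y\mid X)=\mathbf P_1(Y\mid X)$, which we will not need. By (A2), $0<\hat w\le B:=\rho(1-\tau)/\tau$ almost surely. With $\mathrm{TV}(P,Q):=\sup_A|P(A)-Q(A)|$, the two error terms of the source theorem are
$$\varepsilon_{\rm rep}:=\int\mathrm{TV}\big(\mathbf P_0(Y\mid Z=z),\mathbf P_1(Y\mid Z=z)\big)\,d\mathbf P_1^Z(z),$$
$$\Delta_{\rm stat}:=\frac{2\rho\Gamma}{\tau^2}+\frac{B}{\sqrt N}\Big(8+\sqrt{2\log(1/\delta)}\Big).$$

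## 4 COVERAGE FROM ONE PRODUCT

We first express the cutoff through a sum. We then control that cutoff under the source law, and finally pass to the target.

### 4.1 The Weighted Cutoff as a Sign Change

For $t\in[0,1]$, define
$$h_t:=\mathbf 1\{E\le t\}-(1-\alpha),\qquad \xi(t):=\frac{\hat w(Z)}{B}\,h_t\in[-1,1],\qquad \mu(t):=\mathbb E_0\,\xi(t).$$
Let $\xi_i(t)$ be the value of $\xi(t)$ at the $i$-th calibration example. The condition in (2) reads $\sum_i\xi_i(t)\ge(1-\alpha)\hat w(z)/B$. Its right side is nonnegative, so
$$\hat t_\alpha(z)\ \ge\ T:=\min\Big\{t\in[0,1]:\ \sum_{i=1}^N\xi_i(t)\ge0\Big\}.\tag{3}$$
The minimum exists because the sum is a right-continuous step function that is nonnegative at $t=1$.

### 4.2 Controlling the Cutoff with a Product

The sample mean of $\xi(t)$ is nonnegative at $t=T$. We need its population mean to be nearly so.

**Proposition 1 (Source-side calibration).** *Assume (A1), and fix a fit with $0\le\hat w\le B$ almost surely. Define $r\in(0,1)$ by $(1-r^2)^N=\delta^2$. Then $\mu(T)>-r$ with probability at least $1-\delta$ over the calibration sample.*

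Proposition 1 comes from the nondecreasing function
$$W(t):=\prod_{i=1}^N\big(1+r\,\xi_i(t)\big).\tag{4}$$
AM–GM gives $W(T)\ge\delta$, and independence shows that $W(t)$ has mean at most $\delta^2$ whenever $\mu(t)\le-r$. Neither estimate involves the target law, and tied scores need no separate treatment.

### 4.3 The Coverage Degradation Bound

**Theorem 1 (Coverage degradation under extracted states).** *Assume $\mathbf P_1^Z\ll\mathbf P_0^Z$ and (A1)–(A3). With probability at least $1-2\delta$ over the fit and the calibration sample, an independent target example satisfies*
$$\mathbf P_1\big(Y\in\widehat{\mathcal I}_\alpha(X)\big)\ \ge\ 1-\alpha-\varepsilon_{\rm rep}-\frac{\rho\Gamma}{\tau^2}-B\sqrt{\frac{2\log(1/\delta)}{N}}\ \ge\ 1-\alpha-\varepsilon_{\rm rep}-\Delta_{\rm stat}.$$

The outer inequality is Theorem 3 of Anonymous (2027). The first inequality halves its weight-estimation term and removes the summand $8B/\sqrt N$. Since $1=\mathbb E_0w(Z)\le B$, that summand exceeds $0.25$ when $N=1000$.

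## 5 COMPARISON WITH EXISTING PROOFS

**Ingredients.** Table 1 lists what each argument uses to control calibration error.

Table 1: Three treatments of the calibration step.

| | Anonymous (2027) | Pournaderi (2026a) | This paper |
|---|---|---|---|
| Random cutoff | Symmetrization and Doob's inequality | Crossing a population quantile | Monotone convergence |
| Tail estimate | McDiarmid's inequality | Hoeffding's inequality | AM–GM |
| Random denominator | Bounded separately | Cleared | Cleared |

The fixed-quantile argument inverts the population distribution function at a lowered level. It shows that undercoverage places the cutoff strictly below this quantile, and uses strict indicators to exclude a possible atom there. It then applies Hoeffding's inequality, whose standard proof requires exponential moments, a convexity bound, a second-order estimate of the log-moment-generating function, and an optimization over the exponent. Our proof keeps the convexity bound and the use of independence. It has no inversion, no second-order estimate and no optimization.

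**What cannot be removed.** Some exponential tail estimate is unavoidable. Take a single state, $s_Z=0$, $\hat\eta=\eta=\frac12$, and $Y$ uniform in both domains. If $k:=\lceil(1-\alpha)(N+1)\rceil\le N$, coverage equals the $k$-th smallest calibration score. For $p:=1-\alpha-\Delta_{\rm stat}>0$, the source theorem then asserts $\mathbb P(\mathrm{Bin}(N,p)\ge k)\le2\delta$, which is a sub-Gaussian binomial tail bound. In our proof, (5) and (6) below supply this estimate.

**Scope.** The gain over Pournaderi (2026a) is smaller than the gain over the original proof, and it concerns the tools rather than the constants. Combined with (7) below, his argument also yields Theorem 1, with half our sampling term. Like the source theorem, Theorem 1 concerns a given $\alpha$. We neither use nor reprove the uniform distribution-function bound in Lemma 2 of the source paper, which enters the theorem's statement only through its hypotheses and the number $\Delta_{\rm stat}$.

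## 6 CONCLUSION

The coverage guarantee of RoWCI follows from one monotone product, which is at least $\delta$ at the calibrated cutoff and has mean at most $\delta^2$ at cutoffs that are too small. The argument works directly with the unnormalized estimated weights and keeps the original hypotheses and confidence level.

## A DETAILS OF THEORETICAL RESULTS

**Proof of Proposition 1.** Here $\mathbb P$ and $\mathbb E$ refer to the calibration sample. Each factor of $W$ in (4) is positive and nondecreasing in $t$, hence so is $W$.

For $x\in[-1,1]$, the weighted AM–GM inequality gives
$$1+rx=\tfrac{1+x}{2}(1+r)+\tfrac{1-x}{2}(1-r)\ \ge\ \sqrt{1-r^2}\,\Big(\frac{1+r}{1-r}\Big)^{x/2}.$$
Multiply these inequalities over $x=\xi_i(T)$. Since $\sum_i\xi_i(T)\ge0$,
$$W(T)\ \ge\ (1-r^2)^{N/2}=\delta.\tag{5}$$

Let $S:=\{t\in[0,1]:\mu(t)\le-r\}$, a nonrandom set that we may assume nonempty. For $t\in S$, independence gives
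$$\mathbb E\,W(t)=\big(1+r\mu(t)\big)^N\ \le\ (1-r^2)^N=\delta^2.\tag{6}$$

Choose $t_1\le t_2\le\cdots$ in $S$ so that every point of $S$ is at most some $t_k$. If $T\in S$, then $\lim_kW(t_k)\ge W(T)\ge\delta$. By monotone convergence,
$$\delta\,\mathbb P(T\in S)\ \le\ \mathbb E\lim_kW(t_k)=\lim_k\mathbb E\,W(t_k)\ \le\ \delta^2.\qquad\square$$

**Proof of Theorem 1.** Fix the fit and a number $t\in[0,1]$. Given $Z=z$, the variable $h_t$ is the indicator of an event about $Y$, minus a constant. Its source and target conditional means therefore differ by at most $\mathrm{TV}(\mathbf P_0(Y\mid Z=z),\mathbf P_1(Y\mid Z=z))$. Integrating against $d\mathbf P_1^Z=w\,d\mathbf P_0^Z$, and then using $|h_t|\le1$, we get
$$\mathbb E_1h_t\ \ge\ \mathbb E_0[w(Z)h_t]-\varepsilon_{\rm rep}\ \ge\ B\mu(t)-\mathbb E_0|\hat w(Z)-w(Z)|-\varepsilon_{\rm rep}.\tag{7}$$
This holds for every $t$, so it holds for the realized value of $T$.

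By (1) and (A2),
$$|\hat w-w|=\frac{\rho\,|\hat\eta-\eta|}{(1-\hat\eta)(1-\eta)}\le\frac{\rho}{\tau^2}\,|\hat\eta-\eta|.$$
Thus (A3) gives $\mathbb E_0|\hat w(Z)-w(Z)|\le\rho\Gamma/\tau^2$ except with probability $\delta$. Proposition 1, applied conditionally on the fit, gives $\mu(T)>-r$ except with probability $\delta$. With probability at least $1-2\delta$ both hold, and then (3) and (7) yield
$$\mathbf P_1\big(Y\in\widehat{\mathcal I}_\alpha(X)\big)\ \ge\ \mathbf P_1(E\le T)=1-\alpha+\mathbb E_1h_T\ \ge\ 1-\alpha-Br-\frac{\rho\Gamma}{\tau^2}-\varepsilon_{\rm rep}.$$
Finally, $1-e^{-u}\le u$ gives $r^2=1-\delta^{2/N}\le2\log(1/\delta)/N$. This proves the first inequality of the theorem, and the second follows from the definition of $\Delta_{\rm stat}$. $\square$
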